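# A Short Proof of Convergence for Mann and Halpern Sequences of Finitely Many Resolvents on Admissible Complete CAT(1) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the two theorems of Kasahara and Kimura on approximating a common minimizer of finitely many proper lower semicontinuous convex functions on a complete CAT(1) space whose distances are all less than $\pi/2$. As in their work, a common minimizer is assumed to exist, and the averaging weights and resolvent parameters are bounded away from zero. For the Halpern scheme we need only positive coefficients that tend to zero and have a divergent sum; their three additional alternative hypotheses are not used.

**Keywords:** CAT(1) space; common minimizer; resolvent; Mann iteration; Halpern iteration; asymptotic center

## 1. Introduction

This paper concerns the approximation of a common minimizer of finitely many convex functions by the schemes of Mann [1] and Halpern [2]. For nonexpansive mappings, classical convergence theorems for these schemes are due to Reich [3] in Banach spaces and to Wittmann [4] in Hilbert spaces.

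Versions for CAT(0) spaces were obtained by Dhompongsa and Panyanak [5] and by Saejung [6]. For CAT(1) spaces, see Piątek [7], Kimura and Satô [8], and Kimura, Saejung, and Yotkaew [9]. The work closest to ours is that of Kimura and Kohsaka [10], on the resolvents of one function, and that of Kasahara and Kimura [11], on convex combinations of finitely many resolvents. Ezawa and Kimura [12] treated the related $W$-mappings.

The proofs in [11] show that strong quasi-nonexpansiveness and Δ-demiclosedness pass to convex combinations. They then invoke Δ-compactness, Δ-lower semicontinuity of the distance, and a recursion lemma for real sequences. We reprove Theorems 1 and 2 of [11] without these tools. One lemma on maximizers handles both metric projections and asymptotic centers, and one estimate controls all the resolvents at once.

The Halpern theorems in [11,12] also assume one of three conditions, recalled in Remark 1, which our argument does not need. Sudo [13] addresses the coefficient condition in positive curvature for a single function, and we claim no priority for that case.

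On complete CAT(0) spaces, the resolvent of a convex function is defined by a quadratic penalty, following Jost [14] and Mayer [15]. We use its spherical counterpart. Let $X$ be a complete CAT(1) space that is *admissible*, meaning that $d(x,y)<\pi/2$ for all $x,y\in X$. Let $f\colon X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex. Kimura and Kohsaka [16, Theorem 4.2] proved that, for each $x\in X$, the minimizer

$$R_fx=\operatorname*{argmin}_{y\in X}\{f(y)+\varphi(d(x,y))\},\qquad \varphi(r)=\tan r\sin r,$$

exists and is unique. This fact is needed to define the iterations, and it is the only theorem that our convergence proofs quote. Other citations attached to the proofs record the origin of ideas.

## 2. Preliminaries

Throughout, $X$ is an admissible complete CAT(1) space. Thus any two points are joined by a unique geodesic, and distances in a geodesic triangle do not exceed the corresponding distances in its comparison triangle in $\mathbb S^2$. For $\alpha\in[0,1]$, the point $\alpha x\oplus(1-\alpha)y$ lies on the geodesic from $x$ to $y$ at distance $(1-\alpha)d(x,y)$ from $x$. We abbreviate

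$$\langle x,y\rangle=\cos d(x,y)\in\,]0,1].$$

Call a continuous function $g\colon X\to[0,1]$ *spherically concave* if

$$g(w)\sin D\ge g(x)\sin(\alpha D)+g(y)\sin((1-\alpha)D)\tag{1}$$

whenever $w=\alpha x\oplus(1-\alpha)y$ and $D=d(x,y)$. Since $\sin(\alpha D)\ge\alpha\sin D$ for $\alpha\in[0,1]$, such a function is concave:

$$g(w)\ge\alpha g(x)+(1-\alpha)g(y).\tag{2}$$

Every function $\langle\cdot,v\rangle$ is spherically concave (cf. [8,17]). Indeed, in a comparison triangle for $x,y,v$ in $\mathbb S^2\subset\mathbb R^3$, we have

$$\bar w\sin D=\bar x\sin(\alpha D)+\bar y\sin((1-\alpha)D).$$

Take the scalar product with $\bar v$ and use $d(w,v)\le d_{\mathbb S^2}(\bar w,\bar v)$.

For a sequence $\{x_n\}$ in $X$ and an infinite set $I\subset\mathbb N$, put

$$g_I(y)=\liminf_{n\in I}\langle x_n,y\rangle=\cos\Big(\limsup_{n\in I}d(x_n,y)\Big).$$

This function is 1-Lipschitz, and it inherits (1) because the lower limit is superadditive. Its maximizers on $X$ are the *asymptotic centers* of the subsequence $\{x_n\}_{n\in I}$. By definition, $\{x_n\}$ *Δ-converges* to $z$ if $z$ is the unique maximizer of $g_I$ for every infinite $I$.

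The next lemma combines standard facts on projections and asymptotic centers [18]. See [19, Theorem 4.1] for a related maximization result, and [20, Proposition 7.1] for an inequality of the same form for barycenters.

**Lemma 1.** *Let $g$ be spherically concave, and let $C\subset X$ be a nonempty closed convex set with $M=\sup_Cg>0$. Then $g$ has a unique maximizer $z$ on $C$, and*

$$g(y)\le g(z)\langle z,y\rangle\qquad(y\in C).\tag{3}$$

**Proof.** For $x,y\in C$, inequality (1) at the midpoint gives

$$g(x)+g(y)\le 2M\cos\frac{d(x,y)}2.$$

So a maximizing sequence is Cauchy, and its limit $z\in C$ satisfies $g(z)=M$. Let $y\in C\setminus\{z\}$ and $D=d(y,z)$. Inequality (1) at $\alpha y\oplus(1-\alpha)z$ gives

$$g(y)\sin(\alpha D)\le M\big(\sin D-\sin(D-\alpha D)\big).$$

Dividing by $\alpha D$ and letting $\alpha\downarrow0$, we get (3), which also implies uniqueness. □

Taking $g=\langle x,\cdot\rangle$ shows that $C$ has a unique point $P_Cx$ nearest to $x$, and that

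$$\langle x,y\rangle\le\langle x,P_Cx\rangle\langle P_Cx,y\rangle\qquad(y\in C).\tag{4}$$

## 3. Lemmas for Finitely Many Resolvents

We begin with one resolvent. The first inequality below and a sharper form of the second are known; see [10, Lemma 2.7]. Our proof uses the observation, familiar in Hilbert spaces, that a resolvent projects each point onto a sublevel set.

**Lemma 2.** *Let $f\colon X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, with a minimizer $p$. For $\lambda>0$, $x\in X$, and $z=R_{\lambda f}x$,*

$$\langle x,p\rangle\le\langle x,z\rangle\langle z,p\rangle\quad\text{and}\quad\lambda\big(f(z)-f(p)\big)\le2\varphi'(d(x,z)).$$

**Proof.** Since $\varphi$ is strictly increasing, $z$ is the point nearest to $x$ in the closed convex set $\{f\le f(z)\}$. This set contains $p$, so (4) gives the first inequality.

Put $r=d(x,z)$. The point $tp\oplus(1-t)z$ is within $r+2t$ of $x$. For small $t>0$, the minimality of $z$ and the convexity of $f$ therefore give

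$$\lambda t\big(f(z)-f(p)\big)\le\varphi(r+2t)-\varphi(r).$$

Divide by $t$ and let $t\downarrow0$. □

**Setting.** For the rest of this section and for Section 4, we adopt the hypotheses of [11]. The functions $f^0,\dots,f^N\colon X\to\,]-\infty,+\infty]$ are proper, lower semicontinuous, and convex, and the closed convex set

$$F=\bigcap_{k=0}^N\operatorname*{argmin}_Xf^k$$

is nonempty. Fix $a\in\,]0,1/2]$. For $n\in\mathbb N$, let $\lambda_n^k\ge a$ for $0\le k\le N$, and let $\sigma_n^l\in[a,1-a]$ for $0\le l<N$. Write $R_n^k=R_{\lambda_n^kf^k}$ and

$$U_n^N=R_n^N,\qquad U_n^l=\sigma_n^lR_n^l\oplus(1-\sigma_n^l)U_n^{l+1}\quad(0\le l<N).\tag{5}$$

Finally, put

$$\rho_n(x)=\max_{0\le k\le N}d(x,R_n^kx).$$

**Lemma 3.** *For $x\in X$, $p\in F$, and $n\in\mathbb N$, we have $d(x,U_n^0x)\le\rho_n(x)$ and*

$$\langle U_n^0x,p\rangle-\langle x,p\rangle\ge a^N\langle x,p\rangle\big(1-\cos\rho_n(x)\big)\ge0.\tag{6}$$

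**Proof.** Applying (2) repeatedly to (5), we obtain

$$\langle U_n^0x,v\rangle\ge\sum_{k=0}^N\omega_k\langle R_n^kx,v\rangle\qquad(v\in X),$$

where $\sum_k\omega_k=1$. Each $\omega_k$ is a product of at most $N$ factors of the form $\sigma_n^l$ or $1-\sigma_n^l$, so $\omega_k\ge a^N$. The choice $v=x$ proves the first assertion.

By Lemma 2 and the inequality $1/c-1\ge1-c$ for $c>0$,

$$\langle R_n^kx,p\rangle-\langle x,p\rangle\ge\langle x,p\rangle\big(1-\langle x,R_n^kx\rangle\big)\ge0$$

for every $k$. Take $v=p$ and keep only a term for which $d(x,R_n^kx)=\rho_n(x)$. This gives (6). □

For one function, the next lemma corresponds to [10, Lemma 3.1(i)]. We prove it by the usual projection argument for weak closedness of convex sets (cf. [21]).

**Lemma 4.** *Let $\{x_n\}\subset X$ and let $I\subset\mathbb N$ be infinite. If $\rho_n(x_n)\to0$ along $I$ and $g_I\not\equiv0$, then the unique maximizer $z$ of $g_I$ on $X$ lies in $F$.*

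**Proof.** Fix $k$ and $\varepsilon>0$, and let $C=\{f^k\le\min f^k+\varepsilon\}$. We have $\lambda_n^k\ge a$, and $\varphi'(r)=(1+\cos^{-2}r)\sin r\to0$ as $r\to0$. Hence Lemma 2 gives $R_n^kx_n\in C$ for all large $n\in I$. For these $n$, inequality (4) yields

$$\langle z,R_n^kx_n\rangle\le\langle P_Cz,R_n^kx_n\rangle.$$

Since $d(x_n,R_n^kx_n)\to0$ along $I$, it follows that $g_I(z)\le g_I(P_Cz)$. Uniqueness of the maximizer forces $z=P_Cz\in C$. As $k$ and $\varepsilon$ were arbitrary, $z\in F$. □

## 4. Iterative Schemes for Finitely Many Resolvents

The first theorem contains [11, Theorem 1], where $\alpha_n\in[a,1-a]$. Its proof combines the monotonicity estimate used in [10, Theorem 4.1] with an argument in the style of Opial [22].

**Theorem 1.** *In the setting of Section 3, let $\{\alpha_n\}\subset[0,1-a]$, $x_1\in X$, and*

$$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)U_n^0x_n\qquad(n\in\mathbb N).$$

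*Then $\{x_n\}$ is Δ-convergent, and its Δ-limit lies in $F$.*

**Proof.** For $p\in F$, inequalities (2) and (6) give

$$\langle x_{n+1},p\rangle-\langle x_n,p\rangle\ge a^{N+1}\langle x_n,p\rangle\big(1-\cos\rho_n(x_n)\big).$$

So $\langle x_n,p\rangle$ is nondecreasing with a positive limit, and $\rho_n(x_n)\to0$. In particular, all the functions $g_I$ agree and are positive on $F$.

By Lemmas 1 and 4, each $g_I$ has a unique maximizer $z_I$ on $X$, and $z_I\in F$. Consequently

$$g_I(z_{\mathbb N})=g_{\mathbb N}(z_{\mathbb N})\ge g_{\mathbb N}(z_I)=g_I(z_I).$$

Hence $z_I=z_{\mathbb N}$ for every infinite $I$, as required. □

The second theorem contains [11, Theorem 2]. The idea of examining only the steps that make little progress goes back to Maingé [23] and to Saejung and Yotkaew [24].

**Theorem 2.** *In the setting of Section 3, let $\{\alpha_n\}\subset\,]0,1[$ satisfy $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Let $u,x_1\in X$ and*

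$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)U_n^0x_n\qquad(n\in\mathbb N).$$

*Then $d(x_n,P_Fu)\to0$.*

**Proof.** Put $p=P_Fu$, $b=\langle u,p\rangle$, $c_n=\langle x_n,p\rangle$, and $y_n=U_n^0x_n$. We must show that $c_n\to1$. By (6), $\langle y_n,p\rangle\ge c_n$, so (2) gives

$$c_{n+1}\ge\alpha_nb+(1-\alpha_n)\langle y_n,p\rangle\ge\min\{b,c_n\}.\tag{7}$$

Thus $c_n\ge m:=\min\{b,c_1\}>0$ for all $n$.

Fix $\theta\in\,]0,1[$, put $\delta=b(1-\theta)/2$, and let

$$I=\{n\in\mathbb N: c_{n+1}\le\theta\ \text{ and }\ c_{n+1}-c_n\le\delta\alpha_n\}.$$

It suffices to prove that $I$ is finite. Indeed, every large $n$ then satisfies $c_{n+1}>\theta$ or $c_{n+1}>c_n+\delta\alpha_n$. Since $\sum_n\alpha_n=\infty$, the first alternative occurs infinitely often. Once $c_n>\theta$, either alternative gives $c_{n+1}>\theta$. So $c_n>\theta$ eventually, and $\theta<1$ is arbitrary.

Let $n\in I$, and put $D=d(u,y_n)$, $s=\alpha_nD$, and $t=(1-\alpha_n)D=d(u,x_{n+1})$. By (1) and the addition formula for $\sin(s+t)$,

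$$b\sin s+c_n\sin t\le c_{n+1}\sin D\le c_{n+1}(\sin s\cos t+\sin t).$$

Therefore

$$(b-c_{n+1}\cos t)\sin s\le(c_{n+1}-c_n)\sin t\le\delta\alpha_n\sin D\le\delta\sin s.$$

If $D>0$, this gives $c_{n+1}\cos t\ge b-\delta$. The same holds if $D=0$, because then $x_{n+1}=u$ and $c_{n+1}\cos t=b$. Since $c_{n+1}\le\theta$, we conclude that

$$\langle u,x_{n+1}\rangle\ge\frac{b-\delta}{\theta}>b\qquad(n\in I).\tag{8}$$

Suppose now that $I$ is infinite. For $n\in I$, inequalities (6) and (7) give

$$a^Nm\big(1-\cos\rho_n(x_n)\big)\le\langle y_n,p\rangle-c_n\le c_{n+1}+\alpha_n-c_n\le(1+\delta)\alpha_n.$$

So $\rho_n(x_n)\to0$ along $I$. By Lemma 3, also $d(x_n,x_{n+1})\le\rho_n(x_n)+\alpha_n\pi/2\to0$ along $I$. Hence (8) implies $g_I(u)\ge(b-\delta)/\theta>b$.

On the other hand, the maximizer $z$ of $g_I$ lies in $F$ by Lemma 4. Then (3) and the definition of $p$ give

$$g_I(u)\le\langle z,u\rangle\le\langle p,u\rangle=b.$$

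This contradiction shows that $I$ is finite. □

**Remark 1.** Theorem 2 of [11] additionally requires one of the following, where the initial point is written $x_1$:

- (a) the diameter of $X$ is less than $\pi/2$;
- (b) $d(u,P_Fu)<\pi/4$ and $d(u,P_Fu)+d(x_1,P_Fu)<\pi/2$;
- (c) $\sum_n\alpha_n^2=\infty$.

These conditions ensure that the coefficients $1-\sin((1-\alpha_n)D)/\sin D$, with $D=d(u,y_n)$, have a divergent sum. When $D$ is close to $\pi/2$, such a coefficient can be of order $\alpha_n^2$. The proof above measures progress against $\alpha_n$ itself, so this difficulty does not arise.

All three conditions can fail. Glue segments of lengths $\pi/4-1/(j+2)$, $j\in\mathbb N$, at a common endpoint. The resulting tree is an admissible complete CAT(1) space of diameter $\pi/2$. Take every $f^k$ to be the indicator function of one tip, let $u$ be another tip, and let $\alpha_n=1/(n+1)$.

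## 5. Application to the Image Recovery Problem

Image recovery asks for a common point of finitely many closed convex sets. If $f$ is the indicator function of a nonempty closed convex set $C$, then $R_{\lambda f}=P_C$ for all $\lambda>0$, because $\varphi$ is strictly increasing. Applying Theorems 1 and 2 to indicator functions gives the following result. It contains [11, Theorems 3 and 4], the second of which first appeared in [25].

**Corollary 1.** *Let $C_0,\dots,C_N$ be closed convex subsets of an admissible complete CAT(1) space, with nonempty intersection $C$. Define $U_n^0$ by (5), with $R_n^k=P_{C_k}$ and $\sigma_n^l\in[a,1-a]$ for some $a\in\,]0,1/2]$. Then the sequence of Theorem 1, under its coefficient condition, Δ-converges to a point of $C$. The sequence of Theorem 2, under its coefficient conditions, converges to $P_Cu$.*

## 6. Conclusions

Both convergence theorems of [11] follow from two facts. By Lemma 3, the gain in $\cos d(\cdot,p)$ under $U_n^0$ controls the displacement of every resolvent. By Lemma 4, when these displacements tend to zero, the asymptotic center is a common minimizer. In the setting of Section 3, the same argument proves convergence of the Halpern sequence for all $\{\alpha_n\}\subset\,]0,1[$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
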